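\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tow}{tow}

\title{Tower-type bounds for realizable subsets of higher dimensional chirotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SAT models for Erd\H{o}s--Szekeres-type problems replace point sets in
$\mathbb{R}^d$ by non-degenerate acyclic chirotopes of rank $d+1$, most of
which are not realizable. We ask how large a part of such a chirotope must be
realizable. Let $f^{(d)}(k)$ be the number of elements that forces a
realizable subset of size~$k$, and let $\tow_h$ be the $h$-fold iterated
exponential. For fixed $d\ge3$ and large $k$ we show
$2^{\Omega(\sqrt k)}\le f^{(d)}(k)\le\tow_{d-2}(k^{O(\log k)})$, and for fixed
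$d\ge29$ we show $f^{(d)}(k)\ge\tow_{d-28}(k^{\Omega(1)})$. Hence $f^{(d)}$
grows as a tower of height $d-O(1)$.
In dimension~3 our examples are also Erd\H{o}s--Szekeres witnesses: for every
large power of two~$n$ there is a non-degenerate acyclic chirotope of rank~4 on
$n$ elements in which at most $(\log_2n)^2+1$ elements are in convex position
and no $3(\log_2n)^2$ elements are realizable.
\end{abstract}

\section{Introduction}

The orientations of the $(d+1)$-tuples of a point set in general position in
$\mathbb{R}^d$ form a \emph{non-degenerate acyclic chirotope} of rank $d+1$
(see Section~\ref{sec:prelim}). All chirotopes in this article are
non-degenerate. A subset of an acyclic chirotope is \emph{realizable} if its
orientations are those of a point set. By Ramsey's theorem, a large chirotope
contains $k$ elements whose increasing tuples all have the same orientation.
These elements are realized on the moment curve or on its mirror image.

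\begin{theorem}[{cf.\ \cite{CD}}]
For all $k>d\ge2$ there is a least integer $f^{(d)}(k)$ such that every acyclic
chirotope of rank $d+1$ with that many elements has a realizable subset of
size~$k$.
\end{theorem}

We study the growth of $f^{(d)}(k)$ for fixed $d\ge3$. We write $\tow_0(x)=x$
and $\tow_{h+1}(x)=2^{\tow_h(x)}$. Implicit constants may depend on~$d$.

\subsection{Chirotopes as a relaxation}

Let $g^{(d)}(k)$ be the number of points in general position in $\mathbb{R}^d$
that forces a \emph{$k$-gon}, that is, $k$ points in convex position.
K\'arolyi and Valtr \cite{KV} showed $g^{(3)}(k)\ge2^{\Omega(\sqrt k)}$.
Pohoata and Zakharov \cite{PZ} proved $g^{(3)}(k)\le2^{o(k)}$, and Shao
\cite{Shao} obtained a power saving in the exponent. For small parameters,
Scheucher \cite{Sch} ran SAT solvers on acyclic chirotopes and found, among
other bounds, $g^{(3)}(7)=13$.

A chirotope without $k$-gons, called a \emph{witness}, gives a lower bound for
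point sets only if it can be realized. Scheucher observed that this is
unlikely for any given witness, because realizable chirotopes are rare; see
\cite{KPH} for recent computational work on this obstacle. One may still
delete elements from a witness until it becomes realizable. The function
$f^{(d)}$ tells how many elements are sure to survive.

It also measures the worst possible loss of the relaxation. If every set of
$k$ points contains a configuration from some family, then so does every
acyclic chirotope on $f^{(d)}(k)$ elements. For the family of all realizable
$k$-element chirotopes, no smaller number will do.

\subsection{Realizable subsets in the plane}

The closest earlier work is by Pach and T\'oth \cite{PT}, who considered the
orientations of triples of disjoint convex sets in the plane. They constructed
families of $n$ sets in which every subfamily that can be represented by points
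has $O(n^{\log8/\log9})$ members. Bouvel, F\'eray, Goaoc and Koechlin
\cite{BFGK} studied tree-like compositions of rank~3 chirotopes and showed that
they preserve realizability.

\subsection{Higher dimensions}

To our knowledge, the growth of $f^{(d)}$ has not been studied for $d\ge3$.
Equally oriented subsequences are well understood: forcing one of length $k$ in
a sequence of points in $\mathbb{R}^d$ takes $\tow_{d-1}(\Theta(k))$ points
\cite{Suk,EMRS,BMP}, and Balko \cite{Balko} determined the same growth for
signotopes. These lower bounds say nothing about $f^{(d)}$, since the examples
in \cite{EMRS,BMP} are realizable as a whole. To bound $f^{(d)}$ from below, one
has to exclude all $k$-point order types at once.

\section{Our results}

Our main result determines the tower height of $f^{(d)}$ up to an additive
constant.

\begin{theorem}\label{thm:main}
Let $d$ be fixed and let $k$ be sufficiently large.
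\begin{enumerate}[(i)]
\item If $d\ge3$, then $f^{(d)}(k)\le\tow_{d-2}(k^{O(\log k)})$.
\item If $d\ge3$, then $f^{(d)}(k)\ge2^{\Omega(\sqrt k)}$.
\item If $d\ge29$, then $f^{(d)}(k)\ge\tow_{d-28}(k^{\Omega(1)})$. This bound
is witnessed by chirotopes whose elements are in convex position.
\end{enumerate}
\end{theorem}

By (i), realizable subsets are almost one exponential cheaper than equally
oriented subsequences. By (iii), the saving never exceeds a constant number of
exponentials. The proof of (i) starts from a quasi-polynomial bound in the
plane, so (ii) shows a jump between dimensions 2 and~3. The jump occurs already
among witnesses of the size $2^{\Omega(\sqrt k)}$ achieved by K\'arolyi and
Valtr.

\begin{theorem}\label{thm:witness}
For every sufficiently large $L$ there is an acyclic chirotope of rank~$4$ on
$2^L$ elements with no $(L^2+2)$-gon and no realizable subset of size $3L^2$.
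\end{theorem}

Thus a witness without $k$-gons can have $2^{\Omega(\sqrt k)}$ elements although
every point set obtained from it by deletion has only $O(k)$ points.

The upper bound is proved in Section~\ref{sec:upper}. In
Section~\ref{sec:four} we prove Theorem~\ref{thm:witness} by resolving the
degeneracies of the K\'arolyi--Valtr construction at random. In
Section~\ref{sec:tower} we prove (iii) with a stepping-up construction in which
every set that branches often enough contains a fixed non-realizable pattern.
None of the proofs needs a computer.

\section{Preliminaries}\label{sec:prelim}

Consider an alternating map $\chi$ that assigns a sign $+$ or $-$ to every
$r$-tuple of distinct elements of a finite set. It is \emph{realizable} if there
are vectors $v_x\in\mathbb{R}^r$ with
$\chi(x_1,\dots,x_r)=\sgn\det(v_{x_1},\dots,v_{x_r})$. Fixing a set $S$ of
arguments gives the \emph{contraction} $\chi/S$ of rank $r-|S|$. It is defined
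up to a global sign, which does not affect realizability. A realization of
$\chi$ yields one of $\chi/S$ in the quotient by the span of~$S$. The following
form of the 3-term Gra{\ss}mann--Pl\"ucker criterion may serve as the definition
of a chirotope.

\begin{theorem}[{\cite[Theorem~3.6.2]{OM}}]\label{thm:gp}
An alternating map $\chi$ of rank $r\ge2$ is a chirotope if and only if $\chi/S$
is realizable for every $(r-2)$-set~$S$. It suffices to check this on all
restrictions to $r+2$ elements.
\end{theorem}

We use some standard facts from \cite{OM}. Chirotopes of rank $r$ on at most
$r+2$ elements are realizable. In rank~2, every realization of a restriction
extends to the whole chirotope, since the chirotope just records the cyclic
order of the vectors and their negatives.

As in \cite{Alon,GP}, we obtain non-realizability by counting.

\begin{theorem}[Warren \cite{Warren}]\label{thm:warren}
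Any $m\ge v$ real polynomials of degree at most $D$ in $v$ variables attain at
most $(4eDm/v)^v$ sign patterns in $\{+,-\}^m$.
\end{theorem}

\subsection{Gons and signotopes}

For a tuple $Y=(y_1,\dots,y_{r+1})$ let $Y_i$ be $Y$ without $y_i$. In a
realization of $Y$, the coefficients of the linear dependence have the signs
$(-1)^i\chi(Y_i)$. The chirotope is \emph{acyclic} if these signs are never all
equal. If one of them differs from all the others, the corresponding element
lies \emph{inside} the other~$r$. A \emph{gon}, or set in \emph{convex
position}, is a set in which no element lies inside $r$ others.

An acyclic chirotope is realizable by vectors if and only if it is realizable by
points in $\mathbb{R}^{r-1}$. Every chirotope can be made acyclic by reorienting
elements, and this does not change which subsets are realizable. Hence
\emph{the word ``acyclic'' can be dropped from the definition of $f^{(d)}$}.
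If $\chi(S,\cdot)$ is constant on $X$ for some $(r-1)$-tuple $S$ outside $X$,
then the restriction to $X$ is acyclic, by the orthogonality of circuits and
cocircuits.

A \emph{signotope} of rank $r$ on a linearly ordered set assigns a sign $\sigma$
to every increasing $r$-tuple so that, for every increasing $(r+1)$-tuple $Y$,
the \emph{packet} $\sigma(Y_1),\dots,\sigma(Y_{r+1})$ has at most one sign change
\cite{FW}. Its alternating extension is a chirotope. Indeed, for an $(r-2)$-set
$S$ the packet condition gives reals $h_a$ with
$\sigma(S\cup\{a,b\})=\sgn(h_b-h_a)$ for $a<b$, and the vectors
$(-1)^{|\{s\in S:\,s>a\}|}(1,h_a)$ realize the contraction. The sequence
$(-1)^i\sigma(Y_i)$ has at least $r-1$ sign changes. So a signotope of rank
$r\ge4$ is acyclic and in convex position.

\section{The upper bound}\label{sec:upper}

We begin with a planar estimate, which we have not optimized. It combines a
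halving partition in the style of Willard \cite{Willard} with a random choice of
parts, an idea used for the same-type lemma by Bukh and Vasileuski \cite{BV}.

\begin{lemma}\label{lem:plane}
$f^{(2)}(k)\le k^{O(\log k)}$.
\end{lemma}

\begin{proof}
Let $D=\lceil\log_2k\rceil\ge2$ and $\ell=6D+2$, and let $\chi$ be an acyclic
chirotope of rank~3 on $6^{\ell D}$ elements. In a suitable order $<$ it is a
signotope, and so it has a \emph{sweep} \cite{FW}. This is a sequence of linear
orders from $<$ to its reverse in which each step swaps two adjacent elements
and each pair is swapped once. For fixed $a,b$, the sign $\chi(a,b,c)$ tells
whether $c$ precedes or follows the pair at its swap. A \emph{cut} is an initial
segment of one of these orders, and the \emph{cut of $ab$} consists of the
elements preceding the pair at its swap. A cut \emph{splits} a set if it contains
some but not all of it.

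We claim that any $6q$ elements contain three disjoint $q$-sets such that no cut
splits all three. Divide the elements into $2q$-sets $P_1<P_2<P_3$. During the
sweep, the number of elements of $P_1$ among the first $2q$ elements of
$P_1\cup P_3$ goes from $2q$ to $0$ in steps of at most one. Hence some cut $H$
contains exactly half of $P_1$ and half of~$P_3$. Choose a $q$-set
$X_2\subseteq P_2$ on one side of $H$, and let $X_1,X_3$ be the halves of
$P_1,P_3$ on the other side. If a cut split all three sets, there would be
$x\in X_1$, $y\in X_2$, $z\in X_3$ such that $y$ is the first of the three in one
order and the last in another. This is impossible, because the triple passes
either through $yxz,yzx$ or through $xzy,zxy$.

Iterating $\ell$ times, we fix in every set of size $6^\ell q$ a family of
$3^\ell$ disjoint $q$-sets, its \emph{parts}, of which every cut splits at
most~$2^\ell$.

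Take a complete binary tree with $K=2^D$ leaves and assign the ground set to its
root. Assign to every other node $u$, independently, a uniformly random part
$P_u$ of the set of its parent. The leaves receive single elements. We want to
avoid two kinds of events:
\begin{itemize}
\item two siblings receive the same part;
\item two leaves that are not below $u$ receive distinct elements $a,b$, and the
cut of $ab$ splits $P_u$.
\end{itemize}
There are at most $2K^3$ such events. Each has probability at most
$(2/3)^\ell<1/(2K^3)$; for the second kind, condition on all choices outside the
subtree of~$u$. Fix an outcome that avoids them all. The leaves then carry
$K\ge k$ distinct elements.

Repeatedly take two sibling leaves, carrying $x$ and $x'$, discard $x'$ and move
$x$ to the parent, until three elements remain. At each step,
$\chi(a,b,x)=\chi(a,b,x')$ for all other remaining $a,b$. Now realize the last
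three elements and undo the steps. Since $\chi/x$ has rank~2, there is a vector
$w$ with $\sgn\det(v_x,w,v_a)=\chi(x,x',a)$ for all other current elements~$a$.
Then $v_{x'}=v_x+\varepsilon w$ extends the realization for small
$\varepsilon>0$.
\end{proof}

The second inequality below uses the Erd\H{o}s--Rado argument \cite{ER}, which
Suk \cite{Suk} applied to order types.

\begin{lemma}\label{lem:step}
For $d\ge3$ and $k\ge d+2$ we have
$f^{(d-1)}(k-1)\le f^{(d)}(k)\le2^{f^{(d-1)}(k)^d}$.
\end{lemma}

\begin{proof}
For a chirotope $\psi$ of rank $d$ on $\{1,\dots,n\}$, define an alternating map
$\psi^+$ by $\psi^+(i_1,\dots,i_{d+1})=\psi(i_1,\dots,i_d)$ for
$i_1<\dots<i_{d+1}$. If $v_1,\dots,v_{n-1}$ realize $\psi$ on
$\{1,\dots,n-1\}$ and $v_n=0$, then the vectors $(v_i,T^i)$ realize $\psi^+$ for
large~$T$. The converse follows by contracting~$n$. So a set is realizable in
$\psi^+$ if and only if, without its largest element, it is realizable
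in~$\psi$. In particular all $(d+3)$-sets are realizable in $\psi^+$, which is
therefore a chirotope. This gives the first inequality.

Now let $m=f^{(d-1)}(k)$ and let $\chi$ have rank $d+1$ on a set $U_0$ of
size~$2^{m^d}$. For $i=1,\dots,m$ choose $x_i\in U_{i-1}$. Let $U_i$ be a largest
subset of $U_{i-1}\setminus\{x_i\}$ on which all functions
$\chi(x_{i_1},\dots,x_{i_{d-1}},x_i,\cdot)$ with $i_1<\dots<i_{d-1}<i$ are
constant. Step $i$ loses a factor of at most $2^{1+\binom{i-1}{d-1}}$, and
$m+\binom md\le m^d$. So there is an element $z\in U_m$. On $x_1,\dots,x_m$ we
have $\chi=\psi^+$ for $\psi=\chi(\cdot,\dots,\cdot,z)$. Some $k$ of these
elements are realizable in $\psi$, and hence in~$\chi$.
\end{proof}

Lemmas~\ref{lem:plane} and~\ref{lem:step} prove Theorem~\ref{thm:main}(i).

\section{Witnesses in dimension three}\label{sec:four}

K\'arolyi and Valtr \cite{KV} repeatedly replace every point by two close
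points, using a common direction in each round. Any two of the new pairs are
coplanar. We show that a chirotope may resolve these coplanarities
independently, which is the freedom behind the V\'amos matroid. Straight lines
admit only few of the resulting patterns, as is known from the weavings of Pach,
Pollack and Welzl \cite{PPW}.

Let $\chi$ be a chirotope of rank~4 on a disjoint union $V\cup W\cup\{e\}$, and
let $\xi\colon\binom V2\to\{+,-\}$ be arbitrary. Delete $e$ and replace each
$x\in V$ by two \emph{twins} $x_0,x_1$. Put $\pi x_0=\pi x_1=x$, and $\pi w=w$
for $w\in W$. Define the alternating map $\chi'$, the \emph{doubling of $V$
towards~$e$}, by
\begin{align*}
\chi'(a,b,c,c')&=\chi(\pi a,\pi b,\pi c,\pi c')
  &&\text{if there are no twins among the arguments},\\
\chi'(x_0,x_1,c,c')&=\chi(x,e,\pi c,\pi c')
  &&\text{if $c,c'$ are not twins},\\
\chi'(x_0,x_1,y_0,y_1)&=\xi(\{x,y\}).
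\end{align*}

\begin{lemma}
The map $\chi'$ is a chirotope.
\end{lemma}

\begin{proof}
We realize each contraction $\chi'(a,b,\cdot,\cdot)$ in the plane. If
$(a,b)=(x_0,x_1)$, realize $\chi(x,e,\cdot,\cdot)$ by vectors $u_z$ and give each
element $c$ the vector $u_{\pi c}$. If $\pi a\ne\pi b$, do the same with
$\chi(\pi a,\pi b,\cdot,\cdot)$, except that a twin of $a$ or $b$ receives $u_e$
if its subscript is $1$ and $-u_e$ if its subscript is~$0$. In both cases all
non-zero determinants have the required signs, and the pairs of parallel vectors
are disjoint. Slightly rotating one vector of each such pair gives that pair
whichever sign is required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Start with any chirotope $\chi_0$ of rank~4 on $\{o,e_1,\dots,e_{L+3}\}$ and put
$V_0=\{o\}$. For $i=1,\dots,L$, let $\chi_i$ be the doubling of $V_{i-1}$ towards
$e_i$ with a uniformly random function~$\xi_i$, and let $V_i$ be the set of the
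$2^i$ new twins. We claim that, with probability tending to one, the restriction
of $\chi_L$ to $V_L$ has the required properties.

For distinct $a,b,c>i$ the sign $\chi_i(e_a,e_b,e_c,\cdot)$ is constant
on~$V_i$. In particular, $V_L$ is acyclic.

\emph{Gons.} We adapt the argument of \cite{KV}. For $m=2,3,4$ let $c_m(i)$ be
the largest size of a gon $X\subseteq V_i$ in a contraction $\chi_i/J$, where $J$
consists of $4-m$ elements $e_j$ with $j>i$. For $m=2$ the set $V_i$ lies in an
open half-plane, so $c_2(i)\le2$. For $m=3,4$ we show
\[
c_m(i)\le c_m(i-1)+c_{m-1}(i-1).
\]
Let $X$ be such a gon and let $Y=\{y:y_0,y_1\in X\}$. Then $|X|=|\pi X|+|Y|$, and
$\pi X$ is a gon in $\chi_{i-1}/J$. It remains to see that $Y$ is a gon in
$\chi_{i-1}/(J\cup\{e_i\})$. Suppose that there $y\in Y$ lies inside
$y^1,\dots,y^{m-1}\in Y$. Together with $J$ and $e_i$ these are five elements,
which we identify with vectors realizing them. Modulo the span of $J$ we have
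$y=\sum\alpha_jy^j+\beta e_i$ with $\alpha_j>0$ and $\beta\ne0$. For small
$\varepsilon>0$, the vectors $y_0=y$, $y_1=y+\varepsilon e_i$, $y^j_0=y^j$ and
those of $J$ realize five elements of $\chi_i$, and modulo $J$
\[
(\beta+\varepsilon)y_0-\beta y_1=\varepsilon\sum\alpha_jy^j_0 .
\]
So one of $y_0,y_1$ lies inside $m$ other elements of $X$, a contradiction. As
$c_m(0)=1$, we get $c_3(i)\le2i+1$ and $c_4(L)\le L^2+1$.

\emph{Realizable subsets.} Put $s=3L$. Call an $s$-set $Y\subseteq V_{i-1}$
\emph{bad} if its $2s$ twins are realizable in~$\chi_i$. The $\binom s2$ values
of $\xi_i$ on a bad set are the signs of fixed polynomials of degree~4 in $8s$
variables. By Theorem~\ref{thm:warren} there are at most $(3s)^{8s}$ such
patterns. Hence a bad set exists with probability at most
\[
L\cdot2^{Ls}\cdot(3s)^{8s}\cdot2^{-s(s-1)/2}=o(1).
\]
Suppose that there is none, and let $X\subseteq V_L$ be realizable. Put $X_L=X$
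and $X_{i-1}=\pi X_i$. Choosing one twin for each element shows inductively that
$X_i$ is realizable in~$\chi_i$. So $X_i$ contains fewer than $s$ pairs of twins,
that is, $|X_i|\le|X_{i-1}|+s-1$. Therefore $|X|\le1+L(3L-1)<3L^2$.
\end{proof}

Theorem~\ref{thm:witness} and the first inequality of Lemma~\ref{lem:step} prove
Theorem~\ref{thm:main}(ii).

\section{The stepping-up construction}\label{sec:tower}

Call a signotope $\nu$ of rank $q$ \emph{end-monotone} if, on increasing tuples,
$\nu(x_1,\dots,x_q)$ is non-increasing in $x_1$ and $(-1)^q\nu(x_1,\dots,x_q)$ is
non-decreasing in~$x_q$.

\begin{theorem}\label{thm:up}
Let $k\ge r\ge30$ and $L\ge r$. Suppose that there is an end-monotone signotope
$\nu$ of rank $r-1$ on $\{1,\dots,L\}$ with no realizable subset of size~$k$.
Then there is an end-monotone signotope of rank $r$ on $2^L$ elements with no
realizable subset of size $k^{5r}$.
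\end{theorem}

We follow the pattern of the Erd\H{o}s--Hajnal stepping-up lemma \cite{EHR}.
Balko \cite{Balko} used a related recursion to build signotopes without large
constant subsets. The new ingredient is a non-realizable pattern, which is
planted without increasing the rank any further.

\subsection{A non-realizable pattern}

Let $\Lambda$ be the set of integer sequences
$0\le\lambda_1\le\dots\le\lambda_{13}\le13$, ordered coordinatewise. Identify
$\lambda$ with the word of 13 letters ``left'' and 13 letters ``right'' in which
the $a$-th ``left'' is preceded by exactly $\lambda_a$ letters ``right''. Let
$W_\lambda\subseteq\{1,\dots,52\}$ contain $2j-1$ if the $j$-th letter is
``left'', and $2j$ otherwise. For $u_1,\dots,u_{52}\in\mathbb{R}^{26}$ let
$P_\lambda(u)$ be the determinant of the vectors $u_i$ with $i\in W_\lambda$,
listing first the odd indices in decreasing order and then the even indices in
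increasing order.

\begin{lemma}\label{lem:pattern}
There is an upward closed set $U\subseteq\Lambda$, all of whose members satisfy
$\lambda_1\ge1$, such that no $u$ has $P_\lambda(u)<0$ for all $\lambda\in U$ and
$P_\lambda(u)>0$ for all $\lambda\notin U$.
\end{lemma}

\begin{proof}
There are $\binom{25}{13}=5\,200\,300$ sequences with $\lambda_1\ge1$, and their
sums take 157 values. Sequences with equal sums are incomparable. With
$v=26\cdot52=1352$, we thus find among them an antichain $A$ of size
$24v=32\,448$. By Theorem~\ref{thm:warren}, the polynomials $P_\lambda$ with
$\lambda\in A$ attain at most $(4e\cdot26\cdot24)^v<2^{13v}<2^{|A|}$ sign
patterns. Take a pattern that is not attained, and let $U$ be the upward closure
of the set of those $\lambda\in A$ where it is negative. Since $A$ is an
antichain, $U$ contains no other member of~$A$.
\end{proof}

\subsection{The signotope}

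The new ground set is $\{0,\dots,2^L-1\}$. Let $\delta(x,y)\in\{1,\dots,L\}$ be
the position of the most significant binary digit in which $x$ and $y$ differ.
For $x<y<z$, the values $\delta(x,y)$ and $\delta(y,z)$ are different, and
$\delta(x,z)$ is the larger one.

An increasing tuple $(x_1,x_2,\dots)$ has the \emph{heights}
$\delta_i=\delta(x_i,x_{i+1})$. A \emph{peak} is an index $p$, neither the first
nor the last, with $\delta_{p-1}<\delta_p>\delta_{p+1}$. A tuple without peaks is
a \emph{comb}. Its heights are distinct; they decrease until some index $t$, the
\emph{bottom}, and increase afterwards. For a comb of $r$ elements with bottom
$15$, define $\lambda\in\Lambda$ by
\[
\lambda_a=|\{b\in\{1,\dots,13\}:\delta_{15+b}<\delta_{15-a}\}|.
\]
Since $r\ge30$, this involves neither $\delta_1$ nor $\delta_{r-1}$. A comb of
$r$ elements with bottom $t$ is \emph{flipped} if
\begin{itemize}
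\item $t\in\{1,r-1\}$ and $\nu$ is negative on its sorted heights, or
\item $t=14$, or
\item $t=15$ and $\lambda\in U$.
\end{itemize}
For an increasing $r$-tuple $X$ we put
\[
\sigma(X)=\begin{cases}
(-1)^p&\text{if $X$ has a peak and $p$ is the first one},\\
(-1)^{t-1}&\text{if $X$ is a comb with bottom $t$ that is not flipped},\\
(-1)^{t}&\text{if $X$ is a flipped comb with bottom $t$}.
\end{cases}
\]
In particular, $\sigma=\nu(\delta_1,\dots,\delta_{r-1})$ if the heights increase,
and $\sigma=(-1)^r\nu(\delta_{r-1},\dots,\delta_1)$ if they decrease.

\begin{lemma}\label{lem:signotope}
The map $\sigma$ is a signotope.
\end{lemma}

\begin{proof}
Let $Y=(y_1,\dots,y_{r+1})$ be increasing with heights $\delta_1,\dots,\delta_r$.
Deleting $y_1$ or $y_{r+1}$ removes the first or the last height. Deleting any
other $y_i$ removes the smaller of $\delta_{i-1},\delta_i$.

\medskip\noindent
\emph{Case 1: $Y$ is a comb with bottom $t$.}
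Let $z_i$ be the sign obtained by removing $\delta_i$. The packet of $Y$ is
$z_1,\dots,z_r$ with $z_t$ repeated. Removing $\delta_i$ leaves a comb with
bottom $t-1$ if $i<t$, and with bottom $t$ if $i>t$.

If $t\in\{1,r\}$, then $z_1,\dots,z_r$ is a packet of $\nu$ up to reversal and
negation.

If $t=2$, then $z_1=\nu(\delta_2,\delta_3,\dots)$ and $z_3=\dots=z_r=-$. The sign
$z_2$ is $-$ if $\delta_1>\delta_3$. Otherwise it is
$\nu(\delta_1,\delta_3,\dots)$, which is at most $z_1$ because $\nu$ is
end-monotone. So the sequence is non-increasing. If $t=r-1$, the same argument
applies to $(-1)^rz_r,\dots,(-1)^rz_1$.

Let $3\le t\le r-2$. Now each $z_i$ depends only on the relative order of the
remaining heights. Removing $\delta_t$ gives the same relative order as removing
its smaller neighbour, so $z_t\in\{z_{t-1},z_{t+1}\}$ and we may ignore~$z_t$. If
$t\notin\{15,16\}$, the signs are constant on either side of $t$, and we are
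done.

If $t=15$, then $z_i=+$ for $i<t$. As $i>t$ grows, the remaining heights to the
right of the bottom weakly decrease, so $\lambda$ weakly increases. If $t=16$,
then $z_i=-$ for $i>t$. As $i<t$ grows, the remaining heights to the left of the
bottom weakly increase, and so does~$\lambda$. A comb with bottom $15$ is
negative exactly if $\lambda\in U$, and $U$ is upward closed. So in both cases
the sequence is non-increasing.

\medskip\noindent
\emph{Case 2: $Y$ has its first peak at $p$.}
Deleting $y_i$ with $i\le p$ removes a height before $\delta_p$ and creates no
earlier peak. The height $\delta_p$ then remains the first peak and the sign is
$(-1)^{p-1}$, with one exception: if $p=2$ or $\delta_{p-2}>\delta_p$, then
deleting $y_{p-1}$ or $y_p$ removes $\delta_{p-1}$ and destroys the peak. Both
deletions give the same sign~$\alpha$.

Likewise, deleting $y_i$ with $i>p$ gives $(-1)^p$, with one exception: if
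$p=r-1$ or $\delta_{p+2}>\delta_p$, then deleting $y_{p+1}$ or $y_{p+2}$ removes
$\delta_{p+1}$. Both deletions give the same sign~$\beta$.

If at most one exception occurs, the packet has at most one sign change. If both
occur, it reads
\[
(-1)^{p-1},\dots,(-1)^{p-1},\ \alpha,\alpha,\ \beta,\beta,\
(-1)^p,\dots,(-1)^p,
\]
and it suffices to exclude $(\alpha,\beta)=((-1)^p,(-1)^{p-1})$. The tuples $Y_p$
and $Y_{p+1}$ have the heights
\[
(\dots,\delta_{p-2},\delta_p,\delta_{p+1},\delta_{p+2},\dots)
\quad\text{and}\quad
(\dots,\delta_{p-2},\delta_{p-1},\delta_p,\delta_{p+2},\dots).
\]
If $Y$ has a second peak, it becomes the first peak of both tuples, and
$\alpha=\beta$. Otherwise they are combs with bottoms $p$ and $p-1$, and the
excluded case means that both are flipped. This forces $p=15$. But then $Y_p$ has
$\lambda_1=0$, since $\delta_p<\delta_{p+2}$, and so it is not flipped.
\end{proof}

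\begin{lemma}\label{lem:monotone}
The signotope $-\sigma$ is end-monotone.
\end{lemma}

\begin{proof}
Increasing $x_1$ weakly decreases $\delta_1$, and increasing $x_r$ weakly
increases $\delta_{r-1}$. So we have to show that $\sigma$ is non-increasing in
$\delta_1$ and that $(-1)^r\sigma$ is non-increasing in $\delta_{r-1}$. By
assumption, $\nu$ is non-increasing in its first argument and $(-1)^r\nu$ is
non-increasing in its last.

First vary $\delta_1$.
\begin{itemize}
\item Let $\delta_2>\delta_3$. For $\delta_1<\delta_2$ there is a peak at $2$, so
$\sigma=+$. For $\delta_1>\delta_2$ the sign is constant or equals
$(-1)^r\nu(\delta_{r-1},\dots,\delta_1)$.
\item Let $\delta_2<\delta_3$. If there is a peak, the sign is constant.
Otherwise it equals $\nu(\delta_1,\dots,\delta_{r-1})$ for $\delta_1<\delta_2$,
and it is $-$ for $\delta_1>\delta_2$.
\end{itemize}
Now vary $\delta_{r-1}$. The sign is constant if there is a peak before $r-2$, so
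assume that there is none.
\begin{itemize}
\item Let $\delta_{r-3}<\delta_{r-2}$. For $\delta_{r-1}<\delta_{r-2}$ the first
peak is $r-2$, so $(-1)^r\sigma=+$. For $\delta_{r-1}>\delta_{r-2}$ the value
$(-1)^r\sigma$ is constant or equals $(-1)^r\nu(\delta_1,\dots,\delta_{r-1})$.
\item Let $\delta_{r-3}>\delta_{r-2}$. Then $(-1)^r\sigma$ equals
$\nu(\delta_{r-1},\dots,\delta_1)$ for $\delta_{r-1}<\delta_{r-2}$, and it is $-$
for $\delta_{r-1}>\delta_{r-2}$.
\end{itemize}
In all four cases the function is non-increasing.
\end{proof}

\subsection{Realizable subsets}

A \emph{zigzag} consists of elements $c<c'$ and $w_1,\dots,w_{2r}$ such that
\[
\delta(c,c')<\delta(c,w_1)<\dots<\delta(c,w_{2r}),
\]
with $w_i<c$ for odd $i$ and $w_i>c'$ for even~$i$. Its order is
$\dots<w_3<w_1<c<c'<w_2<w_4<\cdots$.

\begin{lemma}\label{lem:zigzag}
No zigzag is realizable in $\sigma$.
\end{lemma}

\begin{proof}
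Let $F=\{c,c',w_{53}\}\cup\{w_{54},w_{56},\dots,w_{2r-6}\}$, so that $|F|=r-26$.
For $\lambda\in\Lambda$, the set $F\cup\{w_i:i\in W_\lambda\}$ is a comb of $r$
elements with bottom $15$, and its associated sequence is~$\lambda$. Its sign is
therefore negative exactly if $\lambda\in U$. The elements of $F$ occupy the same
positions in all these tuples. Given a realization, pass to the quotient by the
span of $F$, which is a copy of $\mathbb{R}^{26}$. For a suitable orientation of
the quotient, the images of $w_1,\dots,w_{52}$ contradict
Lemma~\ref{lem:pattern}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
We take the signotope $-\sigma$. By Lemmas~\ref{lem:signotope}
and~\ref{lem:monotone} it remains to bound the size of a realizable set~$X$.

Split $X$ according to the most significant digit on which it is not constant,
and continue in both parts until they are singletons. Each $x\in X$ is determined
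by its \emph{address}, the word of its digits at the successive splits. For each
letter of the address choose a \emph{companion} from the other part of that
split. The companion is smaller than $x$ if the letter is $1$ and larger if it
is~$0$. The values $\delta(x,\cdot)$ of the companions strictly decrease along
the address.

Suppose that an address contains $k$ equal letters, and let $H$ be the set of the
$k$ corresponding values $\delta(x,\cdot)$. Any $r-1$ of these companions form
with $x$ a tuple whose heights are their values in $H$, in monotone order. So the
contraction $\sigma/x$ on these companions is, up to a global sign, the
restriction of $\nu$ to~$H$. This restriction is then realizable, a
contradiction. Hence every address has fewer than $2k$ letters.

Suppose that an address has at least $2r+2$ runs of equal letters. Without its
last letter, it still contains an alternating subword of length $2r$ that ends
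in~$1$. The companions of this subword, together with $x$ and the companion of
the last letter, form a zigzag. This contradicts Lemma~\ref{lem:zigzag}.

An address is thus determined by its first letter and at most $2r+1$ run lengths,
each less than $2k$. Therefore $|X|\le2(2k)^{2r+1}<k^{5r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Put $C=\prod_{r=30}^{d+1}5r$ and $m=\lfloor k^{1/C}\rfloor$, where $k$ is so
large that $m\ge d+2$. The constant signotope of rank $29$ on $m-1$ elements is
end-monotone and has no subset of size~$m$. Apply Theorem~\ref{thm:up} for
$r=30,\dots,d+1$. The result is a signotope of rank $d+1$ on $\tow_{d-28}(m-1)$
elements with no realizable subset of size $m^C\le k$. Like every signotope of
rank at least~4, it is acyclic and in convex position.
\end{proof}

\section{Discussion}

We have shown that passing from point sets in $\mathbb{R}^d$ to chirotopes can
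increase a Ramsey-type number by a tower of height $d-O(1)$, and by no more. The
exact height remains open. The constant $28$ comes from the count in
Lemma~\ref{lem:pattern}, and a smaller pattern of the same kind would lower it.
This looks like a suitable task for a computer search. We do not know whether
$f^{(4)}(k)$ is doubly exponential in a power of $k$, or whether
$\log f^{(3)}(k)$, which lies between $\Omega(\sqrt k)$ and $k^{O(\log k)}$, is
bounded by a polynomial.

Our results do not separate $g^{(d)}(k)$ from its analogue for chirotopes.
Theorem~\ref{thm:witness} shows only that deleting elements from an arbitrary
witness cannot prove the two numbers to be close. It would be interesting to know
whether the same holds for holes: are there large acyclic chirotopes of rank~4
whose holes have bounded size and whose realizable subsets have polylogarithmic
size?

\end{document}
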